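# Compensated Strategic Instruments: Recovering Causal Relationships Under Self-Selection and Unknown Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A published scoring rule changes what people do. Harris et al. (2022) showed that this makes the rule an instrument for the causal effect of features on outcomes, provided effort costs are quadratic and every agent's outcome is observed. But a rule also changes *who* is observed, and we show that varying its weights alone may then reveal nothing about the causal effect. We resolve this by also perturbing the intercept and combining the two perturbations into a *compensated instrument*. A closed-form estimator then recovers $m$ causal coefficients from $n$ observed agents with error $\widetilde O\big(\sqrt{m+\log(1/\delta)}/(\sigma\sqrt n)\big)$, where $\sigma$ is the size of the perturbation. Costs may be unknown and non-convex, agents may select themselves on the confounder, and their types may be chosen by an adaptive adversary. The rate is minimax optimal up to a logarithm, which we remove in the original model. Applied locally, the method estimates the marginal effects of a nonlinear causal relationship at the rate that is optimal for direct experiments.

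## 1 Introduction

Institutions that score applicants would like to know which attributes cause success and which merely accompany it. Historical data cannot settle this when unobserved circumstances affect both attributes and outcomes. Harris et al. (2022) observed that strategic behavior offers a way out. Applicants adjust their attributes to the published rule, so random changes in the rule act as an instrumental variable (IV), and two-stage least squares (2SLS) recovers the causal coefficients.

Their argument requires the observed population to stay the same when the rule changes. In practice, a student who expects a poor score applies elsewhere, and a university never learns the college grades of those it rejects. Among the people who are observed, the rule is then correlated with the confounder. Their analysis also uses quadratic effort costs and a linear outcome model, two restrictions that they leave open for future work.

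We remove all three restrictions. The key observation concerns an agent with attributes $x$ who is indifferent about taking part. To first order, this agent values a change $v$ in the weights exactly as much as a change $v^\top x$ in the intercept. A random intercept therefore reproduces the selection effect of the random weights without affecting effort, and the selection effect can be subtracted.

### 1.1 Our Setting

We use university admissions as a running example. A principal (the university) meets one agent (an applicant) in each round $t=1,2,\dots$. Norms are Euclidean or operator norms.

**Agent types.** Agent $t$ has a private type $(k_t,\omega_t,o_t)$.

- $k_t:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is the cost of presenting features $x$, such as grades and test scores.
- $\omega_t\in[-\infty,\infty]$ is the value of an outside option, such as another university.
- $o_t\in\mathbb R$ is an offset that collects the unobserved influences on the outcome.

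**Assessment rules.** The principal starts from a base rule $(\bar\theta_t,\bar\alpha_t)$. The base rule and the components of the type may depend arbitrarily on each other and on the past. Let $\mathcal G_t$ be the $\sigma$-field generated by them and by all earlier rounds. The principal draws $(z_t,\zeta_t)\sim\mathcal N(0,I_{m+1})$ independently of $\mathcal G_t$ and posts the score $\theta_t^\top x+\alpha_t$, where

$$\theta_t=\bar\theta_t+\sigma z_t,\qquad \alpha_t=\bar\alpha_t+\sigma R\,\zeta_t. \tag{1}$$

Here $\sigma>0$ is the perturbation size and $R>0$ is the principal's bound on the norm of the features.

**Best responses and participation.** The agent's best response $x_t$ attains

$$V_t(\theta_t)=\max_x\{\theta_t^\top x-k_t(x)\}.$$

We assume only that this maximum is finite and attained for every weight vector. The agent participates, written $D_t=1$, if $V_t(\theta_t)+\alpha_t\ge\omega_t$. Otherwise $D_t=0$.

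**Outcomes.** If $D_t=1$, the principal observes $x_t$ and $y_t=x_t^\top\theta^*+o_t$. If $D_t=0$, neither is observed. The goal is to estimate $\theta^*$.

**Responsiveness.** The function $V_t$ is convex whatever the cost is. By Alexandrov's theorem (Evans and Gariepy, 1992, §6.4), it has a second-order expansion almost everywhere. So almost surely $x_t=\nabla V_t(\theta_t)$, and $J_t:=\nabla^2V_t(\theta_t)\succeq0$ exists. The matrix $J_t$ measures how the features move with the weights.

The model of Harris et al. is the case $\omega_t=-\infty$ and $k_t(x)=\min\{\frac12\|a\|^2: b_t+\mathcal E_ta=x\}$. There $x_t=b_t+M_t\theta_t$ and $J_t=M_t:=\mathcal E_t\mathcal E_t^\top$.

**Outcomes seen only after acceptance.** The setting also covers selection by the principal. Suppose agents earn an arbitrary reward $\pi_t(x)$, and outcomes are seen only for $x$ in an acceptance set $\mathcal A_t$. Both are fixed before the perturbation is drawn. The principal adds $\sigma(z_t^\top x+R\zeta_t)$ to the reward of an accepted agent, for instance by adjusting a scholarship. This is our model with base rule zero, cost $k_t-\pi_t$ restricted to $\mathcal A_t$, and $\omega_t=\sup_{x\notin\mathcal A_t}\{\pi_t(x)-k_t(x)\}$. Nobody outside $\mathcal A_t$ ever has to be accepted.

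### 1.2 Overview of Results

**Recovery under selection and unknown costs.** With quadratic costs and all $T$ outcomes observed, Harris et al. obtain the rate $\widetilde O\big(\sqrt{m\log(1/\delta)}/(\sigma^2\sqrt T)\big)$. Their proof needs $T$ of order $m^2/\sigma^4$. In the general setting above, Theorem 2.1 gives $\widetilde O\big(\sqrt{m+\log(1/\delta)}/(\sigma\sqrt n)\big)$ from $n$ participants. The required $n$ is nearly linear in $m$ and logarithmic in $1/\sigma$.

**Optimality.** Section 3 shows that no principal with the same perturbation budget can improve this rate by more than a logarithmic factor. Corollary 2.2 and Theorem 2.3 match the lower bound up to constants. Section 3 also shows that $\theta^*$ can be unidentified if the intercept is held fixed.

**Nonlinear relationships.** In Section 4 we treat membership in a small cell of feature space as a participation decision. This gives an optimal estimator of the gradient of a smooth causal function, using perturbations that tend to zero.

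### 1.3 Related Work

Strategic classification (Hardt et al., 2016) was connected to causal inference by Miller et al. (2020), Shavit et al. (2020) and Bechavod et al. (2021). The idea of using deployed rules as instruments is due to Harris et al. (2022).

The closest later work is that of Vo et al. (2024). They show that selection invalidates the instrument of Harris et al. They then identify $\theta^*$ under rank-based selection when all agents share one quadratic effort technology, and leave heterogeneous agents to future work. We allow every agent a different, general cost and give finite-sample rates. The protocols differ: theirs uses pairs of proportional rules, while ours perturbs the reward of accepted agents. Horowitz et al. (2024) study self-selection with classification, rather than causal recovery, as the goal.

Finite-sample IV theory has advanced since 2021. Xia et al. (2024) bound the IV error by a leading term of the asymptotic size, multiplied by a factor that measures the relative error of the estimated first stage. Their result already yields $1/\sigma$ scaling for large $T$ under full participation, and their leading term is sharper than ours for anisotropic first stages. Della Vecchia and Basu (2023) and Zhao et al. (2024) treat online and adaptive designs with a linear first stage. All three assume an instrument that is valid in the observed sample, which the weights are not under selection. Nonparametric IV with a given instrument is generally ill-posed and has slower rates than regression (Hall and Horowitz, 2005; Chen and Christensen, 2018). Singh (2022) studies indirect control of covariates without confounding.

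Several ingredients are classical. Our instrument is built from Slutsky's (1915) compensation and Roy's (1947) identity, in a model of random participation like that of Rochet and Stole (2002). Correcting selection with a variable that shifts only participation is in the tradition of Heckman (1979). Mountjoy (2022) uses the related idea that two instruments move comparable marginal agents. Our least squares objective is a variant of K-class and anchor regression (Theil, 1958; Rothenhäusler et al., 2021; Jakobsen and Peters, 2022). The proof adapts the Gaussian change of variables for monotone shifts (see Üstünel and Zakai, 2000) and uses the method of mixtures (de la Peña et al., 2004).

## 2 IV Regression through Compensated Instruments

Fix $n\ge1$ and $\delta\in(0,1)$, and put $\lambda=m+\log(4/\delta)$. Let $S$ be the set of the first $n$ participants. The estimator has three steps.

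1. For $t\in S$, form the **compensated instrument** $w_t=z_t-\zeta_tx_t/R$.
2. Subtract the averages over $S$ to get $\tilde x_t=x_t-\bar x$ and $\tilde y_t=y_t-\bar y$.
3. Let $\hat\theta$ be any minimizer of

$$\Big\|\sum_{t\in S}w_t(\tilde y_t-\tilde x_t^\top\theta)\Big\|^2+\lambda\sum_{t\in S}(\tilde y_t-\tilde x_t^\top\theta)^2. \tag{2}$$

Step 3 is one $m\times m$ linear system. The principal needs no model of costs or participation, and none of the constants $s,c,L,\mu$ below.

**Theorem 2.1.** *Fix $s,c,L>0$ and $\mu\in\mathbb R$, and let*

$$\Lambda=\lambda+(m+1)\log\Big(1+\frac{288R}{c\sigma}\Big).$$

*With probability at least $1-\delta$, the following holds. Suppose that $n$ agents participate and*

$$\max_{t\in S}\|x_t\|\le R,\qquad \frac1n\sum_{t\in S}(o_t-\mu)^2\le s^2. \tag{3}$$

*(a) Then*

$$\|\hat\theta-\theta^*\|\le\frac{6s\sqrt{\lambda n}}{\sigma_{\min}\big(\sum_{t\in S}w_t\tilde x_t^\top\big)}.$$

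*(b) If in addition $n\ge4\Lambda L/c$ and*

$$\frac1n\sum_{t\in S}\min\{u^\top J_tu,\,L\}\ge c\quad\text{for all unit vectors }u, \tag{4}$$

*then*

$$\|\hat\theta-\theta^*\|\le\frac{65\,s}{c\,\sigma}\sqrt{\frac{\Lambda}{n}}.$$

Part (a) extends Theorem 2.1 of Harris et al., and part (b) extends their Corollary 2.2. Condition (4) says that participants respond on average in every direction. The cap $L$ only prevents a few agents from supplying all of that response. For quadratic costs, (4) holds if $\|M_t\|\le L$ and $\frac1n\sum_{t\in S}M_t\succeq cI$.

*Proof Sketch.* Shift the weights in a direction $u$ by an amount that increases with $u^\top x_t$. Adjust the intercept so that the score of $x_t$ is unchanged. A participant can keep the same features, and so still participates. Best responses are monotone, so the shift is injective. Its likelihood ratio therefore generates a supermartingale, whose exponent contains $w_t$ and whose Jacobian contains $J_t$. Constant shifts show that $w_t$ is a valid instrument. Increasing shifts show that (2) grows quickly away from $\theta^*$, even if the empirical first stage is singular. The full proof is in Appendices A.1–A.4.

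The matrix $J_t$ does not register jumps in the best response, which occur with discrete features or fixed costs. For a stationary population, the next result counts jumps too. It also removes the logarithm, at the price of a larger sample.

**Corollary 2.2.** *Suppose the types are i.i.d., the base rule is constant, $\Pr(D_t=1)>0$, and participants satisfy $\|x_t\|\le R$ almost surely. Let $\Omega=\sigma^{-1}\mathbb E[w_tx_t^\top\mid D_t=1]$. Then $u^\top\Omega u\ge\mathbb E[u^\top J_tu\mid D_t=1]$ for every $u$.*

*Suppose also that $u^\top\Omega u\ge c$ for all unit $u$, and that $n\ge C\lambda R^2/(c\sigma)^2$ for an absolute constant $C$. Then with probability at least $1-2\delta$, condition (3) implies*

$$\|\hat\theta-\theta^*\|\le\frac{12\,s}{c\,\sigma}\sqrt{\frac\lambda n}.$$

*Proof Sketch.* Integration by parts writes $u^\top\Omega u$ as a weighted total increase of the best response, jumps included. The denominator in part (a) concentrates around $n\sigma\Omega$. See Appendix A.5.

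In the original model no compensation is needed. There we can remove the logarithm while keeping the small sample requirement, and the perturbations need not be Gaussian.

**Theorem 2.3.** *Consider the model of Harris et al. with any fixed sequence of types such that $\|M_t\|\le L$ and $\bar M:=\frac1T\sum_tM_t\succeq cI$. Let $s^2$ be the empirical variance of the offsets. Let $\theta_t=\bar\theta+\sigma z_t$, where the $z_t$ are independent and centered, with identity covariance and sub-Gaussian norm at most $K\ge1$. Compute (2) with $w_t=z_t$ and with $K^2\lambda$ in place of $\lambda$.*

*There is an absolute constant $C$ such that, if $T\ge CK^4\lambda L/c$, then with probability at least $1-\delta$,*

$$c\,\|\hat\theta-\theta^*\|\le\|\bar M(\hat\theta-\theta^*)\|\le\frac{CKs}{\sigma}\sqrt{\frac\lambda T}.$$

*Proof Sketch.* The noise that the baselines add to the first term of (2) is controlled by their contribution to the second term. See Appendix A.6.

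Random types that are independent of the rules are covered by conditioning. The baselines $b_t$ appear in neither the bound nor the sample requirement. If the rules have independent coordinates bounded by $B$, as in Harris et al., then $K=O(B/\sigma)$, so the error bound is never of larger order than theirs. For uniform or random-sign perturbations, $K=O(1)$.

## 3 Limits of Causal Recovery

A principal might hope to do better by choosing the perturbations adaptively. The next result rules this out, even when everyone participates.

**Theorem 3.1.** *Let $\delta\le1/8$ and fix $\bar\theta$. Consider any estimator and any adaptive, randomized principal who satisfies $\mathbb E\sum_{t\le T}\|\theta_t-\bar\theta\|^2\le Tm\sigma^2$ against every population. There is an instance of the model of Harris et al., with $M_t=cI$ and i.i.d. Gaussian offsets of variance $s^2$, on which*

$$\|\hat\theta-\theta^*\|\ge c_0\,\frac{s}{c\,\sigma}\sqrt{\frac{m+\log(1/\delta)}{T}}$$

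*with probability at least $\delta$. Here $c_0>0$ is an absolute constant.*

*Proof Sketch.* Under a Gaussian prior, the budget leaves a large posterior variance in half of the directions. See Appendix B.1.

Under self-selection, no choice of estimator can make up for a fixed intercept.

**Theorem 3.2.** *Let $m=1$, and give every agent the cost $\frac12(x-1)^2$ on $[1,2]$ and $+\infty$ elsewhere. For each $\theta^*\in[-1,1]$ one can choose a distribution of $(\omega_t,o_t)$, with $\mathbb Eo_t^2<\infty$, so that under every rule with intercept zero the law of $(D_t,D_tx_t,D_ty_t)$ does not depend on $\theta^*$.*

*Proof Sketch.* A higher weight attracts new agents, whose offsets can cancel the causal effect exactly. See Appendix B.2.

For these same populations, design (1) with a constant base rule and $R=2$ gives root-$n$ recovery. Indeed $J_t=1$ whenever $\theta_t\in(0,1)$, so the law of large numbers gives (3) and (4) with suitable constants.

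## 4 Nonlinear Causal Relationships

Now let features lie in $[0,1]^d$, and let $y_t=f^*(x_t)+o_t$ be observed for $T$ agents with i.i.d. types. Since the offsets have unknown mean, we estimate the marginal effects $\nabla f^*$. Here $k_t$ denotes cost net of the reward from the rule already in use. Fix $\beta>1$ and $\kappa\ge2$, put $p=\lceil\beta\rceil-1$, and assume the following.

- The derivatives of $f^*$ up to order $p$ are bounded by $\kappa$. Those of order $p$ are $(\beta-p)$-Hölder with constant $\kappa$.
- $k_t$ is twice continuously differentiable with $\kappa^{-1}I\preceq\nabla^2k_t\preceq\kappa I$. Its minimizer $b_t$ has a density on the cube between $1/\kappa$ and $\kappa$.
- $\mathbb E[\exp(o_t^2/\kappa)\mid k_t]\le2$. The dependence between $o_t$ and $k_t$ is otherwise arbitrary.

Divide the cube into closed cells $Q$ of side $h=1/\lceil(T/\log T)^{1/(2\beta+d)}\rceil$, with lower corners $x_Q$. Let $\phi(\xi)\in\mathbb R^m$ list the monomials in $\xi\in[0,1]^d$ of degrees $1$ to $p$, and set $R=\sqrt m$. In each round the principal draws independent standard Gaussians $(z_{t,Q},\zeta_{t,Q})$ for all cells. For $x\in Q$ the principal offers the bonus

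$$h^2\Big(z_{t,Q}^\top\,\phi\big((x-x_Q)/h\big)+R\,\zeta_{t,Q}\Big).$$

An agent on a shared face receives the largest applicable bonus and is counted in that cell. With high probability all bonuses are $O(h^2\sqrt{\log T})$, which tends to zero.

In each cell, apply (2) with $\delta=T^{-3}$ to the agents who end up there, using the features $\phi((x_t-x_Q)/h)$. Call the result $\hat\theta_Q$. On $Q$, let $\hat g$ be the gradient of $x\mapsto\hat\theta_Q^\top\phi((x-x_Q)/h)$.

**Theorem 4.1.** *There are $C_1,c_1>0$, depending only on $(\beta,d,\kappa)$, such that for all large $T$, with probability at least $1-1/T$,*

$$\sup_x\|\hat g(x)-\nabla f^*(x)\|\le C_1\Big(\frac{\log T}{T}\Big)^{\frac{\beta-1}{2\beta+d}}.$$

*Conversely, every procedure has error at least $c_1(\log T/T)^{(\beta-1)/(2\beta+d)}$ with probability at least $1/2$ on some instance. This holds even if there is no confounding and the principal can set each $x_t$ directly and adaptively.*

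This is Stone's (1982) rate for ordinary regression, so confounding costs only a constant factor.

*Proof Sketch.* Agents cross cell boundaries in pursuit of bonuses, so each cell sees a selected sample. From the viewpoint of one cell, the other cells form an outside option, and Theorem 2.1 applies. See Appendix C.

## 5 Conclusion

One additional random number per round lets a scoring rule serve as an instrument when agents have unknown costs and decide whether to be observed. The same correction makes the method local, which yields optimal recovery of nonlinear effects.

Some assumptions remain. Utility must be additive in the score, the offset must enter the outcome additively, and our results under selection use Gaussian perturbations. We do not know whether the logarithm in Theorem 2.1(b) is necessary. Our results are theoretical, and the behavioral model would need to be checked in any application.

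## A Compensated instrument derivations

We use the following facts (Vershynin, 2018, Chapters 2 and 4).

- The unit sphere of a $j$-dimensional Euclidean space has an $\epsilon$-net of size at most $(1+2/\epsilon)^j$.
- The norm of a linear map is at most twice its maximum over a $\frac12$-net. The norm of a bilinear form is at most twice its maximum over a pair of $\frac14$-nets.
- For independent centered $X_t$, with probability at least $1-2e^{-\ell}$, we have $|\sum X_t|\le C(\ell\sum\|X_t\|_{\psi_2}^2)^{1/2}$ (Hoeffding). With the same probability, $|\sum X_t|\le C(\ell\sum\|X_t\|_{\psi_1}^2)^{1/2}+C\ell\max\|X_t\|_{\psi_1}$ (Bernstein).
- $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

Let $W$ and $\tilde X$ have rows $w_t^\top$ and $\tilde x_t^\top$ for $t\in S$. Let $\tilde o$ be the vector of offsets minus their average. Define a Euclidean norm on $\mathbb R^n$ by

$$N(r)^2=\|W^\top r\|^2+\lambda\|r\|^2.$$

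Let $\mathcal B$ be the event that $n$ agents participate and (3) holds. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### A.1 A change of measure

**Lemma A.1.** *Let $u$ be a fixed unit vector, let $\eta\ge0$, and let $a_t$ be $\mathcal G_t$-measurable. Put $q_t=\eta u^\top x_t+a_t$ and*

$$Y_t=1-D_t+D_t\mathbf 1\{\|x_t\|\le R\}\,(1+\eta\sigma\,u^\top J_tu)\exp(-q_t\,u^\top w_t-q_t^2).$$

*Then $\mathbb E[Y_t\mid\mathcal G_t]\le1$.*

*Proof.* Drop the index $t$. Write $z=z_\perp+\tau u$ with $z_\perp\perp u$, and condition on $\mathcal G_t$ and $z_\perp$. Then $\tau$ and $\zeta$ are independent standard normals. Define

$$g(\tau)=\frac{V(\bar\theta+\sigma z_\perp+\sigma\tau u)}{\sigma},\qquad \rho=\frac{\omega-\bar\alpha}{\sigma},\qquad F(\tau)=\varphi(\tau)\,\Phi\Big(\frac{g(\tau)-\rho}{R}\Big).$$

The agent participates exactly when $g(\tau)+R\zeta\ge\rho$. So the conditional mean of $D$ is $\int F$.

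The function $g$ is convex. Let $g'$ be its right derivative. By Fubini's theorem, for almost every $z_\perp$ we have $g'=u^\top x$ and $g''=\sigma u^\top Ju$ at almost every $\tau$. Hence $q=\eta g'(\tau)+a$ is nondecreasing in $\tau$, and $u^\top w=\tau-\zeta g'/R$.

When $|g'|\le R$, expanding the squares gives

$$\varphi(\tau)\varphi(\zeta)\exp(-q\,u^\top w-q^2)\le\varphi(\tau+q)\,\varphi(\zeta-qg'/R).$$

Integrate the right side over $\zeta\ge(\rho-g(\tau))/R$. The result is

$$\varphi(\tau+q)\,\Phi\Big(\frac{g(\tau)+qg'(\tau)-\rho}{R}\Big)\le F(\tau+q),$$

because convexity gives $g(\tau)+qg'(\tau)\le g(\tau+q)$. The last term of $Y$ therefore has conditional mean at most

$$\int F(\tau+q(\tau))\,(1+q'(\tau))\,d\tau.$$

Since $F$ is continuous, this integrand is almost everywhere the derivative of the nondecreasing function $\tau\mapsto\int_{-\infty}^{\tau+q(\tau)}F$. The integral of the derivative of a nondecreasing function is at most its total increase, which here is at most $\int F$. So the conditional mean of $Y$ is at most $1-\int F+\int F=1$. ∎

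The product of the $Y_t$, stopped at the $n$th participant, is a nonnegative supermartingale. By Fatou's lemma,

$$\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_{t\in S}(1+\eta\sigma\,u^\top J_tu)\exp(-q_t\,u^\top w_t-q_t^2)\Big]\le1. \tag{5}$$

### A.2 Bound on the noise

**Lemma A.2.** *Outside an event of probability $3\delta/4$, the event $\mathcal B$ implies*

$$\Big\|\sum_{t\in S}w_t\Big\|\le\sqrt{8\lambda n},\qquad N(\tilde o)\le s\sqrt{33\lambda n},$$

*and also $\|W\|\le8\sqrt n$ if $n\ge\lambda$.*

*Proof.* Call a random vector $Z\in\mathbb R^j$ *light* if $\mathbb E[\mathbf 1_{\mathcal B}e^{\xi^\top Z}]\le e^{\|\xi\|^2}$ for all $\xi$. Averaging over $\xi\sim\mathcal N(0,I/4)$ gives $\mathbb E[\mathbf 1_{\mathcal B}e^{\|Z\|^2/8}]\le2^{j/2}$. By Markov's inequality, a light vector satisfies

$$\Pr\big(\mathcal B,\ \|Z\|^2>3j+8\ell\big)\le e^{-\ell}. \tag{6}$$

Let $e_t=o_t-\mu$. Apply (5) with $\eta=0$, $u=\xi/\|\xi\|$ and $a_t=-\|\xi\|e_t/(s\sqrt n)$. On $\mathcal B$ we have $\sum_Sa_t^2\le\|\xi\|^2$, so $\sum_Sw_te_t/(s\sqrt n)$ is light. In the same way, $\sum_Sw_t/\sqrt n$ is light. By (6), both have norm at most $\sqrt{8\lambda}$ on $\mathcal B$, outside probability $\delta/2$.

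The average $\bar e$ of the $e_t$ satisfies $|\bar e|\le s$. Therefore

$$\|W^\top\tilde o\|=\Big\|\sum_Sw_te_t-\bar e\sum_Sw_t\Big\|\le2s\sqrt{8\lambda n}.$$

Together with $\|\tilde o\|^2\le ns^2$, this bounds $N(\tilde o)$.

Finally, fix a unit vector $u$ and $\xi\in\mathbb R^n$. Take $\eta=0$, and set $a_t=-\xi_i$ when exactly $i-1$ agents have participated before round $t$. Then (5) shows that $Wu$ is light. Apply (6) on a $\frac12$-net of at most $5^m$ points, with $\ell=m\log5+\log(4/\delta)$. Outside probability $\delta/4$, every net point satisfies $\|Wu\|^2\le3n+13\lambda\le16n$ on $\mathcal B$. Hence $\|W\|\le8\sqrt n$. ∎

### A.3 Bound on the signal

**Lemma A.3.** *Let $n\ge4\Lambda L/c$. Outside the exceptional event of Lemma A.2 and a further event of probability $\delta/4$, the event $\mathcal B$ and condition (4) imply*

$$\|v\|\le\frac{8}{c\sigma n}\sqrt{\frac{2\Lambda}{\lambda}}\;N(\tilde Xv)\qquad\text{for all }v\in\mathbb R^m.$$

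*Proof.* Condition (4) is impossible if $L<c$, so assume $L\ge c$. Then $\lambda\le\Lambda\le n$. Set

$$\nu=\frac{c\sigma n}{4},\qquad\eta=\frac\Lambda\nu,\qquad\epsilon=\frac{c\sigma}{144R},\qquad H(r)=\|W^\top r\|+\sqrt\Lambda\,\|r\|.$$

For a unit vector $u$ and $a\in[-R,R]$, let $r(u,a)=(u^\top x_t+a)_{t\in S}$.

**A fixed pair $(u,a)$.** Write $r=r(u,a)$ and apply (5) with $q_t=\eta r_t$. By Markov's inequality, outside probability $e^{-\Lambda}$ the event $\mathcal B$ implies

$$\sum_{t\in S}\log(1+\eta\sigma\,u^\top J_tu)\le\eta\|W^\top r\|+\eta^2\|r\|^2+\Lambda.$$

We have $\eta\sigma L\le1$, and $\log(1+y)\ge y/2$ on $[0,1]$. So by (4) the left side is at least $\eta\sigma cn/2=2\Lambda$. Dividing by $\Lambda$ gives

$$1\le\frac{\|W^\top r\|}{\nu}+\Big(\frac{\sqrt\Lambda\,\|r\|}{\nu}\Big)^2,$$

which forces $H(r)\ge\nu$.

**All pairs.** Take the product of an $\epsilon$-net of the sphere and an $R\epsilon$-net of $[-R,R]$. It has at most $(1+2/\epsilon)^{m+1}=e^{\Lambda-\lambda}$ points. The previous bound therefore holds at all of them, outside probability $e^{-\lambda}\le\delta/4$.

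Every $r(u,a)$ is within $2R\epsilon\sqrt n$ of the vector of some net point. By Lemma A.2, the norm $H$ satisfies $H(\cdot)\le9\sqrt n\,\|\cdot\|$. Thus for all $(u,a)$,

$$H(r(u,a))\ge\nu-18nR\epsilon=c\sigma n/8.$$

Take $a=-u^\top\bar x$, so that $r(u,a)=\tilde Xu$. By Cauchy–Schwarz, $H\le\sqrt{2\Lambda/\lambda}\,N$. The claim follows by homogeneity. ∎

### A.4 Proof of Theorem 2.1

By (2), $\tilde X\hat\theta$ is the projection of $\tilde y=\tilde X\theta^*+\tilde o$ onto the column space of $\tilde X$, in the norm $N$. With $v=\hat\theta-\theta^*$, the vector $\tilde Xv$ is therefore the projection of $\tilde o$. By Lemma A.2,

$$N(\tilde Xv)\le N(\tilde o)\le s\sqrt{33\lambda n}. \tag{7}$$

Part (a) follows from $N(\tilde Xv)\ge\sigma_{\min}(W^\top\tilde X)\|v\|$. Part (b) follows from Lemma A.3, since $8\sqrt{66}<65$. ∎

Appendix C needs one extension. Suppose each $y_t$ contains an extra term $\Delta_t$ with $|\Delta_t|\le\varepsilon$, which may depend on anything. Lemmas A.2 and A.3 do not involve this term, and its centered vector satisfies $N(\tilde\Delta)\le\sqrt{65}\,n\varepsilon$. Adding this to (7) turns the conclusion of part (b) into

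$$\|\hat\theta-\theta^*\|\le\frac{1}{c\sigma}\Big(65\,s\sqrt{\Lambda/n}+92\,\varepsilon\sqrt{\Lambda/\lambda}\Big). \tag{8}$$

### A.5 Proof of Corollary 2.2

Use the notation of Lemma A.1. An agent with $\omega<\infty$ participates with positive probability at every weight vector. So for almost every such agent, $|g'|\le R$ almost everywhere. Integrating out $\zeta$ gives

$$\varphi(\tau)\,\mathbb E[D\,u^\top w\mid\mathcal G_t,z_\perp,\tau]=\tau F(\tau)-\varphi(\tau)\,\varphi\Big(\frac{g-\rho}{R}\Big)\frac{g'}{R}=-F'(\tau).$$

Integration by parts then yields

$$\mathbb E[D\,(u^\top w)(u^\top x)]=\mathbb E\int F\,dg'\ \ge\ \mathbb E\int Fg''\,d\tau=\sigma\,\mathbb E[D\,u^\top Ju].$$

Here $dg'$ is the Stieltjes measure of $g'$, which has an atom at each jump. This proves the first claim.

The participants' data are i.i.d. Lemma A.1 with $\eta=0$ gives $\mathbb E[e^{a u^\top w}\mid D=1]\le e^{a^2}$ for all $a$. So for unit $u$ and $v$, the product $(u^\top w)(v^\top x)$ has conditional sub-Gaussian norm $O(R)$. Hoeffding's inequality on a pair of $\frac14$-nets gives, with probability at least $1-\delta$,

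$$\Big\|\sum_Sw_tx_t^\top-n\sigma\Omega\Big\|=O(R\sqrt{\lambda n}).$$

By Lemma A.2, centering the $x_t$ changes this sum by at most $R\sqrt{8\lambda n}$. For $C$ large, it follows that $\sigma_{\min}(W^\top\tilde X)\ge c\sigma n/2$. Now apply Theorem 2.1(a). ∎

### A.6 Proof of Theorem 2.3

Here $W$ has rows $z_t^\top$, the norm $N$ uses $K^2\lambda$, and $C$ denotes absolute constants. Let $\mathcal U\subseteq\mathbb R^T$ be spanned by the all-ones vector, the vector of offsets, and the columns of the matrix with rows $(b_t+M_t\bar\theta)^\top$. This is a fixed subspace of dimension at most $m+2$. Define

$$r^1(v)=(z_t^\top M_tv)_{t\le T},\qquad |v|_*^2=\sum_t\|M_tv\|^2+\lambda L^2\|v\|^2.$$

We claim that with probability at least $1-\delta$, for all $r\in\mathcal U$ and all $v$,

$$\|W^\top r\|\le CK\sqrt\lambda\,\|r\|,\qquad\|r^1(v)\|\le CK|v|_*,\qquad\|W^\top r^1(v)-T\bar Mv\|\le CK^2\sqrt\lambda\,|v|_*. \tag{9}$$

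Fix unit vectors $u\in\mathbb R^m$ and $r\in\mathcal U$, and fix $v$ with $|v|_*=1$. Then $\sum_t\|M_tv\|^2\le1$ and $\max_t\|M_tv\|\le\lambda^{-1/2}$. Apply the concentration inequalities with $\ell=C\lambda$.

- Hoeffding's inequality bounds $\sum_tr_tu^\top z_t$ by $CK\sqrt\lambda$.
- The terms of $\sum_t(z_t^\top M_tv)^2$ have $\psi_1$-norms at most $K^2\|M_tv\|^2$, and the sum has mean at most $1$. Bernstein's inequality bounds it by $CK^2$.
- The terms of $\sum_t(u^\top z_t)(z_t^\top M_tv)$ have $\psi_1$-norms at most $K^2\|M_tv\|$, and the sum has mean $Tu^\top\bar Mv$. Bernstein's inequality bounds its deviation by $CK^2\sqrt\lambda$.

A union bound over $\frac14$-nets of the three Euclidean spheres proves (9).

Now let $v=\hat\theta-\theta^*$. We can write $\tilde Xv=r^0+\sigma r^1(v)$ with $r^0\in\mathcal U$. By (9), $\|r^0\|\le\|\tilde Xv\|+CK\sigma|v|_*$. Using (9) again,

$$\sigma T\|\bar Mv\|\le\|W^\top\tilde Xv\|+\|W^\top r^0\|+CK^2\sigma\sqrt\lambda\,|v|_*\le CN(\tilde Xv)+CK^2\sigma\sqrt\lambda\,|v|_*.$$

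Since $M_t^2\preceq LM_t$, $\bar M\succeq cI$ and $T\ge\lambda L/c$, we have $|v|_*^2\le2(LT/c)\|\bar Mv\|^2$. By the assumption on $T$, the last term in the display is thus at most $\frac12\sigma T\|\bar Mv\|$.

The projection argument behind (7) gives $N(\tilde Xv)\le N(\tilde o)$. Since $\tilde o\in\mathcal U$, (9) gives $N(\tilde o)\le CKs\sqrt{\lambda T}$. Rearranging proves the theorem. ∎

## B Lower bound derivations

### B.1 Proof of Theorem 3.1

Take $b_t=0$, $M_t=cI$ and $o_t=-c\bar\theta^\top\theta^*+s\xi_t$, with i.i.d. standard normal $\xi_t$. Then $x_t=c\theta_t$ and $y_t=c(\theta_t-\bar\theta)^\top\theta^*+s\xi_t$.

Draw $\theta^*\sim\mathcal N(0,\gamma^2I)$ with $\gamma^2=s^2/(c^2\sigma^2T)$. The rules depend on $\theta^*$ only through past data. So the posterior is Gaussian with precision

$$\gamma^{-2}I+\frac{c^2}{s^2}\Sigma,\qquad\Sigma=\sum_t(\theta_t-\bar\theta)(\theta_t-\bar\theta)^\top.$$

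By Markov's inequality, $\operatorname{tr}\Sigma\le2Tm\sigma^2$ with probability at least $1/2$. In that case at least $j=\lceil m/2\rceil$ eigenvalues of $\Sigma$ are at most $4T\sigma^2$. The posterior variance in those directions is at least $\gamma^2/5$.

Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean (Anderson, 1955). Hence for every $q>0$,

$$\Pr\big(\|\hat\theta-\theta^*\|^2\ge\gamma^2q/5\big)\ge\tfrac12\Pr(\chi^2_j\ge q).$$

The Paley–Zygmund inequality gives $\Pr(\chi_j^2\ge j/8)\ge1/4\ge2\delta$. The normal tail gives $\Pr(\chi_j^2\ge c'\log(1/\delta))\ge2\delta$ for an absolute $c'>0$. Take $q$ to be the larger of these two thresholds. The claimed error then has probability at least $\delta$ on average over the prior, and hence for some $\theta^*$. ∎

### B.2 Proof of Theorem 3.2

The best response is $x(\theta)=\min\{2,\max\{1,1+\theta\}\}$. Since $V'=x(\theta)\in[1,2]$, the function $V$ is an increasing bijection of $\mathbb R$. For $\xi\in[1,2]$, put

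$$p_\xi(o)=\tfrac12\exp\big(\xi-2-|o+\theta^*\xi|\big).$$

This is nondecreasing in $\xi$ because $|\theta^*|\le1$. Also, $p_2$ is a probability density with finite variance.

Draw $o$ from $p_2$. Given $o$, draw $\omega\in[-\infty,\infty)$ so that

$$\Pr(\omega\le V(\theta)\mid o)=p_{x(\theta)}(o)/p_2(o)\qquad\text{for all }\theta.$$

This is possible because the right side is continuous, nondecreasing in $\theta$, and equal to $1$ for $\theta\ge1$.

Under weight $\theta$ and intercept zero, $o$ has sub-density $p_{x(\theta)}$ on the event $D=1$. So on that event, $y=o+\theta^*x(\theta)$ has sub-density $\frac12e^{x(\theta)-2-|y|}$. Neither this nor $x(\theta)$ depends on $\theta^*$. ∎

## C Nonlinear recovery derivations

In this appendix, constants depend only on $(\beta,d,\kappa)$.

### C.1 Upper bound in Theorem 4.1

**Reduction to one cell.** Fix $Q$, write $\xi=(x-x_Q)/h$, and divide all utilities by $h^2$. The rescaled cost $\tilde k_t(\xi)=k_t(x_Q+h\xi)/h^2$ obeys the same Hessian bounds as $k_t$.

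The map $\phi$ is injective and $\|\phi\|\le R$. Give the feature vector $\phi(\xi)$ the cost $\tilde k_t(\xi)$ for $\xi\in[0,1]^d$, and give all other vectors infinite cost. Let $\omega_t$ be the best utility available in the other cells, and include their perturbations in $\mathcal G_t$. This is the model of Section 1.1 with $\sigma=1$ and base rule zero. Up to ties, which have probability zero, $D_t=1$ means that the agent is counted in $Q$.

Taylor expansion at $x_Q$ gives

$$f^*(x)=f^*(x_Q)+\phi(\xi)^\top\theta_Q^*+\Delta(x),$$

with $|\Delta|\le Ch^\beta$ and $\|\nabla\Delta\|\le Ch^{\beta-1}$ on $Q$. We absorb $f^*(x_Q)$ into the offset and take $\mu=f^*(x_Q)$.

**Participation has probability $O(h^d)$.** In any cell $Q'$, the rescaled bonus is at most $U_{Q'}=2R\|(z_{t,Q'},\zeta_{t,Q'})\|$ in absolute value. Suppose $b_t$ lies in a cell $Q'$ whose index is at $\ell_\infty$ distance $j\ge1$ from that of $Q$. By strong convexity, choosing $Q$ requires $U_Q+U_{Q'}\ge(j-1)^2/(2\kappa)$.

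There are at most $(2j+1)^d$ such cells, and each contains $b_t$ with probability at most $\kappa h^d$. Summing the Gaussian tails over $j$ gives $\Pr(D_t=1)\le Ch^d$.

**Participants are responsive.** Let $\xi_b=(b_t-x_Q)/h$, and let $\epsilon>0$ be a small constant. Let $E_t$ be the event that

- $\xi_b\in[\frac13,\frac23]^d$, and
- $\|(z_{t,Q'},\zeta_{t,Q'})\|\le\epsilon\max\{1,j\}^2$ for every cell $Q'$ at each distance $j\ge0$ from $Q$.

The second condition is independent of the type. Its probability is at least the corresponding product over all of $\mathbb Z^d$, which is positive and does not depend on $h$.

On $E_t$, moving to a cell at distance $j\ge1$ costs at least $j^2/(18\kappa)$ and gains at most $4R\epsilon j^2$. So for small $\epsilon$ the agent stays in $Q$. In particular, $\Pr(D_t=1)\ge h^d/C$.

Comparing the chosen point $\xi_t$ with $\xi_b$ gives $\|\xi_t-\xi_b\|^2\le4\kappa R\epsilon$, so $\xi_t$ is interior. For small $\epsilon$, the objective $z_{t,Q}^\top\phi-\tilde k_t$ has Hessian $-A$ with $(2\kappa)^{-1}I\preceq A\preceq2\kappa I$ throughout the cell. Let $G(\xi)$ be the $m\times d$ Jacobian of $\phi$. The implicit function theorem gives, on $E_t$,

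$$J_t=G(\xi_t)A(\xi_t)^{-1}G(\xi_t)^\top\succeq G(\xi_t)G(\xi_t)^\top/(2\kappa).$$

Let $P_t$ equal the right side on $E_t$ and zero otherwise. Then $P_t\preceq J_t$, and $P_t\preceq LI$ for a constant $L$.

The matrix $\int_{[1/3,2/3]^d}GG^\top d\xi$ is positive definite, because the gradient of a nonconstant polynomial cannot vanish on an open set. Replacing $\xi_b$ by $\xi_t$ changes $GG^\top$ by $O(\sqrt\epsilon)$. Fixing $\epsilon$ small enough, we get $\mathbb EP_t\succeq(h^d/C)I$. Since $P_t=0$ unless $D_t=1$, and $\Pr(D_t=1)\le Ch^d$, there is a constant $c>0$ with

$$\mathbb E[P_t\mid D_t=1]\succeq2cI.$$

**Combining the bounds.** By a Chernoff bound, the cell has $n\ge Th^d/C$ participants, outside probability $e^{-Th^d/C}$. Given their number $n$, they are i.i.d. with the law of one round conditioned on $D_t=1$. This is also the law of the first $n$ participants in an infinite sequence of rounds, so (8) applies. We check its two conditions.

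- Hoeffding's inequality, applied entrywise, gives $\frac1n\sum_SP_t\succeq cI$ outside probability $Ce^{-n/C}$. This implies (4).
- Participation depends on the type only through $k_t$, so $\mathbb E[e^{o_t^2/\kappa}\mid D_t=1]\le2$. Hence (3) holds with $s^2=2\kappa$, outside probability $(2/e^2)^n$.

Both $\lambda$ and $\Lambda$ are of order $\log T$, while $Th^d$ grows polynomially in $T$. For large $T$, (8) therefore gives

$$\|\hat\theta_Q-\theta_Q^*\|\le C\Big(\sqrt{\frac{\log T}{Th^d}}+h^\beta\Big)\le Ch^\beta$$

outside probability $2T^{-3}$. Differentiating in $x$ costs a factor $C/h$, so $\|\hat g-\nabla f^*\|\le Ch^{\beta-1}$ on $Q$. A union bound over the $h^{-d}\le T$ cells completes the proof. ∎

### C.2 Lower bound in Theorem 4.1

Fix any admissible distribution of costs, and let $o_t\sim\mathcal N(0,\kappa/4)$ be independent of $k_t$. Let $\psi\neq0$ be smooth, supported inside $(0,1)^d$, with $|\psi|\le1$. For a vector of signs $\chi=(\chi_Q)$, define

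$$f_\chi(x)=\epsilon h^\beta\sum_Q\chi_Q\,\psi\big((x-x_Q)/h\big).$$

For a small constant $\epsilon$, every $f_\chi$ meets the smoothness assumption. Let $\mathbb P_\chi$ be the law of the data, and let $\chi^Q$ be $\chi$ with the sign of $Q$ flipped. Let $n_Q$ count the rounds in which $x_t$ is interior to $Q$.

The conditional law of $x_t$ given the past does not depend on $\chi$, whether $x_t$ is a best response or is set directly. The chain rule gives

$$\mathrm{KL}(\mathbb P_\chi\,\|\,\mathbb P_{\chi^Q})\le8\epsilon^2h^{2\beta}\,\mathbb E_\chi n_Q.$$

Averaged over uniform $\chi$ and $Q$, this is at most $8\epsilon^2h^{2\beta+d}T\le8\epsilon^2\log T$.

Suppose a procedure has error below $\epsilon h^{\beta-1}\sup\|\nabla\psi\|$ with probability at least $1/2$ for every $\chi$. Choosing the nearest $\nabla f_\chi$ gives an estimate $\hat\chi$ with $\mathbb P_\chi(\hat\chi=\chi)\ge1/2$.

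The average of $\mathbb P_{\chi^Q}(\hat\chi=\chi)$ equals the average of $\mathbb P_\chi(\hat\chi=\chi^Q)$. The latter is at most $h^d$, because for each $\chi$ these $h^{-d}$ events are disjoint. By data processing and joint convexity, the average divergence is therefore at least $\frac12\log(h^{-d})-\log2$.

But $\log(h^{-d})\ge\frac{d}{2\beta+d}\log(T/\log T)$. For small $\epsilon$ and large $T$, this contradicts the upper bound $8\epsilon^2\log T$. ∎
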